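# Herding a Randomly Signed Network Is About as Hard as Controlling Half of It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is herdable if all of its states can be driven above a positive threshold together. We ask how the required input energy depends on the sign pattern of the network. First, let the nodes of an arbitrary linear system be split uniformly at random into two opposing factions. In distribution, the herding energy then lies between the energy needed to control a random half of the nodes and that needed for any fixed larger fraction, up to constants that depend only on that fraction. Second, we compute the cost for sparse networks with random self-loops and integer or random edge weights. Suppose that the horizon is fixed and that a single input is within distance $n/(\log n)^6$ of all $n$ nodes. Then, with high probability and whatever the graph, almost every sign pattern costs $n^{(1+o(1))n}$, as does almost every structurally balanced one. For symmetric weights this exponent is half that of complete control. Moreover, for $0<p\le1/2$, the number of splits that can be herded with energy $n^{2pn}$ is $2^{(h(p)+o(1))n}$, where $h$ is the binary entropy.

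## I. Introduction

Complete controllability is an expensive requirement for a large network. Even when a few inputs make the network controllable [1], the energy they must supply can grow exponentially with its size [2]–[4]. This motivates weaker objectives. Target control prescribes only some of the states [5]. Herdability, introduced by Ruf, Egerstedt and Shamma [6], [7], involves every state but asks only that it exceed a threshold.

Consider a campaign that must raise its support in every community of a society. If the communities reinforce one another, pushing in one direction is enough. If some are hostile to others, a push that helps in one place hurts in another. The campaign then needs to know whether its task is still much cheaper than setting every opinion exactly.

Formally, we study
$$\dot x=Ax+Bu,\qquad x(0)=0,$$
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The *herding energy* is the least value of $\int_0^T\|u\|^2dt$ that achieves $x_i(T)\ge1$ for all $i$.

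Earlier work follows two lines. The first asks whether herding is possible. In [7], herdability is related to the signs of walks in the system graph, accessibility is shown to suffice for positive systems, and structural balance with accessibility is conjectured to underlie a sufficient condition. Later papers treat graph partitions [8], balanced graphs and trees [9], and the existence of herdable weights with given signs [10]. The herding energy itself appears in [11], where it is computed for positive networks and used to rank input nodes.

The second line studies the energy of exact control. Lower bounds follow from the location of the eigenvalues [2], [4]. Target control energy is studied in [12], [13], and [12] reports an exponential dependence on the number of targets. We know of no earlier result that determines how the herding energy of a signed network grows with its size.

The guiding question of [7] is how the arrangement of friends and enemies affects the ability to herd. We give the following quantitative answers.

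- For every linear system, herding under a random split into factions is compared in both directions with controlling about half of the nodes (Theorem 1). The constants do not depend on the system or its dimension. For any fixed magnitudes, this determines within a factor of two the fraction of balanced signings that are not herdable.
- If $m$, $T$ and the absolute row sums of $A$ and $B$ are bounded, a random hostile faction of any fixed density forces energy $n^{\Omega(n)}$. Under a uniformly random split, so does winning a majority by any fixed margin (Theorem 2).
- For sparse networks with random self-loops that satisfy Assumption 1 below, the logarithm of the typical herding energy is $(1+o(1))\frac nm\log\frac nT$ (Theorem 3). It is the same for balanced signings and for arbitrary ones. We also count the splits that can be herded at each smaller exponent (Theorem 4).
- Under the same assumption, complete control has at least twice this exponent. The factor is exactly two for one input and symmetric $A$ (Theorem 5).

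Section II treats general linear systems. Section III derives estimates for the controllability matrix from the graph. Section IV applies them to herding, and Section V concludes.

### A. Notation

Let $V=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and for a matrix $\|\cdot\|_\infty$ is the largest absolute row sum. For $\sigma\in\{\pm1\}^n$, let $O_\sigma=\{x:\sigma_ix_i\ge0\text{ for all }i\}$. The random set $S_p$ contains each element of $V$ independently with probability $p$. Logarithms are natural, and $h(p)=-p\log_2p-(1-p)\log_2(1-p)$. We write
$$\mathcal C_k=[B,AB,\dots,A^{k-1}B],\qquad W=\int_0^Te^{A\tau}BB^\top e^{A^\top\tau}d\tau .$$

## II. Herding Energy Based on Sign Patterns

Let $K(E)$ be the set of states reachable at time $T$ with energy at most $E$. It is compact and convex, and the Cauchy–Schwarz inequality gives
$$\max_{x\in K(E)}y^\top x=\sqrt{E\,y^\top Wy}.$$

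**Definition 1.** For $\sigma\in\{\pm1\}^n$ and $\Sigma=\operatorname{diag}(\sigma)$, the *switched system* is $(\Sigma A\Sigma,\Sigma B)$. Its herding energy is denoted by $J_h(\sigma)$.

Switching splits the nodes into two factions and reverses the signs of the edges between them. Magnitudes and self-loops are unchanged. If all edges are positive, the switched systems are exactly the structurally balanced signings of the graph [14], with loops disregarded and up to the signs of the inputs. The switched system has state $\Sigma x$, so $J_h(\sigma)$ is the least $E$ for which $K(E)$ meets $\sigma+O_\sigma$.

**Definition 2.** For $S\subseteq V$, the *target control energy* $J_c(S)$ is the least $E$ for which the projection of $K(E)$ onto the coordinates in $S$ contains $[-1,1]^S$.

Either energy is $\infty$ if no such $E$ exists. By [7, Corollary 1], $J_h(\sigma)<\infty$ exactly when the switched system is completely herdable.

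**Lemma 1.** *Consider the inequality*
$$\|y\|_1^2\le E\,y^\top Wy.\tag{1}$$
*Then $J_h(\sigma)\le E$ if and only if (1) holds on $O_\sigma$. Likewise, $J_c(S)\le E$ if and only if (1) holds for all $y$ supported on $S$.*

*Proof.* The sets $K(E)$ and $\sigma+O_\sigma$ are disjoint exactly when a linear functional strictly separates them. The infimum of $y^\top x$ over $\sigma+O_\sigma$ is $\|y\|_1$ if $y\in O_\sigma$, and $-\infty$ otherwise. This gives the first claim. For the second, compare the support functions of the cube and of the projection. ∎

### A. Relation to Shattering

A family $\mathcal F\subseteq\{\pm1\}^n$ *shatters* $S$ if every choice of signs on $S$ extends to a member of $\mathcal F$. It *strongly shatters* $S$ if all these extensions can be taken to agree outside $S$.

**Lemma 2.** *(a) ([15], [16]; see also [17]) The size of $\mathcal F$ is at least the number of sets it strongly shatters, and at most the number of sets it shatters.*

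*(b) Let $0<q\le1/2$. If the $\sigma_i$ are independent and each takes either sign with probability at least $q$, then*
$$\mathbb P[\sigma\in\mathcal F]\le\mathbb P[\mathcal F\text{ shatters }S_q].$$

*Proof of (b).* We add weights to the usual induction for (a). The case $n=0$ is immediate. Let $\mathcal F_\pm\subseteq\{\pm1\}^{n-1}$ be the sections of $\mathcal F$ at $\sigma_n=\pm1$, and let $\sigma'=(\sigma_1,\dots,\sigma_{n-1})$. Conditioning on $\sigma'$ gives
$$\mathbb P[\sigma\in\mathcal F]\le q\,\mathbb P[\sigma'\in\mathcal F_+\cap\mathcal F_-]+(1-q)\,\mathbb P[\sigma'\in\mathcal F_+\cup\mathcal F_-].$$
If the intersection shatters $S$, then $\mathcal F$ shatters $S\cup\{n\}$. If the union shatters $S$, so does $\mathcal F$. Now apply the induction hypothesis to both terms. ∎

Cover showed that a subspace in general position starts to meet most orthants at dimension $n/2$ [18]. Lawrence related the orthants met by a convex set to its coordinate projections [19], and Pajor used shattering to find cubes in such projections [15]. Part (a) of the next theorem follows Pajor's argument, and the exchange step in part (b) is a form of Lawrence's property. The additional idea is a random shift correlated with $\sigma$, which produces a margin independent of the dimension.

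### B. Herding and Target Control

**Theorem 1.** *Consider any linear system, any horizon and any $E>0$.*

*(a) For $\sigma$ as in Lemma 2(b),*
$$\mathbb P[J_h(\sigma)>E]\ge\mathbb P[J_c(S_q)>E].$$
*In particular, this holds with $q=1/2$ for uniform $\sigma$.*

*(b) For uniform $\sigma$ and $1/2<p\le1$,*
$$\mathbb P\left[J_h(\sigma)>\Big(\frac{2p}{2p-1}\Big)^2E\right]\le2\,\mathbb P[J_c(S_p)>E].$$

*Proof.* (a) Let $\mathcal F=\{\sigma:J_h(\sigma)\le E\}$. If $\mathcal F$ shatters $S$, then every $y$ supported on $S$ lies in $O_\sigma$ for some $\sigma\in\mathcal F$. Lemma 1 gives $J_c(S)\le E$, and Lemma 2(b) gives the claim.

(b) Put $\varepsilon=1-1/(2p)$ and $K=K(E)$. Let $\xi$ be uniform on $[-(1-\varepsilon),1-\varepsilon]^n$ and independent of $\sigma$. Set
$$t=\varepsilon\sigma+\xi\in[-1,1]^n.$$
We bound from both sides the probability $\pi$ that $K$ misses $t+O_\sigma$.

Suppose that $J_h(\sigma)>E/\varepsilon^2$. Lemma 1 provides $y\in O_\sigma$, depending only on $\sigma$, with $\max_Ky^\top x<\varepsilon\|y\|_1$. With conditional probability at least $1/2$ we have $y^\top\xi\ge0$. In that case $y^\top x\ge\varepsilon\|y\|_1$ throughout $t+O_\sigma$. Therefore
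$$\pi\ge\tfrac12\,\mathbb P[J_h(\sigma)>E/\varepsilon^2].\tag{2}$$

Next write $t+O_\sigma=\prod_iI_i$, where $I_i$ is a closed half-line with endpoint $t_i$. Given $t$, the signs $\sigma_i$ are independent, and $\sigma_i$ is uniform whenever $|t_i|\le1-2\varepsilon$. Define
$$I_i'=\begin{cases}\mathbb R&\text{if }|t_i|\le1-2\varepsilon\text{ and }\sigma_i=-1,\\ \{t_i\}&\text{otherwise.}\end{cases}$$
Condition on $t$ and replace $I_i$ by $I'_i$, one coordinate at a time. We claim that the probability of meeting $K$ never increases.

If $|t_i|>1-2\varepsilon$, this holds because $I'_i\subseteq I_i$. Otherwise, fix the other signs. The $i$th coordinates of the points of $K$ that satisfy the other $n-1$ constraints form an interval. This interval meets $I_i$ with probability $0$ if it is empty, $1$ if it contains $t_i$, and $1/2$ otherwise. The probabilities for $I_i'$ are the same, which proves the claim.

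Without conditioning, the events $I'_i=\mathbb R$ are independent, each with probability
$$\frac12\cdot\frac{1-2\varepsilon}{1-\varepsilon}=1-p.$$
Thus $S=\{i:I'_i=\{t_i\}\}$ is distributed as $S_p$. If $J_c(S)\le E$, then $K$ meets $\prod_iI_i'$. Hence $\pi\le\mathbb P[J_c(S_p)>E]$, and (2) completes the proof. ∎

The proof uses only the convexity, compactness and scaling of $K(E)$. It therefore applies to time-varying and discrete-time linear systems as well.

**Corollary 1.** *Let $\rho$ be the probability that the rows of $\mathcal C_n$ indexed by $S_{1/2}$ are linearly dependent. The fraction of $\sigma$ for which the switched system is not completely herdable lies in $[\rho,2\rho]$.*

*Proof.* The rows indexed by $S$ are dependent exactly when $J_c(S)=\infty$. Let $E\to\infty$ in Theorem 1, and then let $p\downarrow1/2$. ∎

This qualitative case can also be derived from Zaslavsky's count of regions [20]. For a positive system, it measures how often balance fails to give herdability.

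### C. Necessary Conditions for Cheap Herding

From now on, $\|A\|_\infty,\|B\|_\infty\le a$ with $a\ge1$. For an integer $k\ge1$, define
$$R_k=ae^{aT}(eaT/k)^k.$$
Part (a) of the next lemma is a polynomial approximation argument of the kind used in [2], [4].

**Lemma 3.** *(a) If $|S|>mk$, then $J_c(S)\ge1/(TR_k^2)$.*

*(b) If $1\le T\le n$ and $k\le n$, then for every $y$,*
$$\sqrt{y^\top Wy}\ge2^{-9n}(T/n)^k\|\mathcal C_k^\top y\|-R_{2n}\|y\|_1 .$$

*Proof.* Let $\zeta(\tau)=\sum_{l\ge0}(A^lB)^\top y\,\tau^l/l!$, so that $y^\top Wy=\int_0^T\|\zeta\|^2d\tau$. We have $\|(A^lB)^\top y\|\le a^{l+1}\|y\|_1$. Hence the sum of the terms with $l\ge k$ has norm at most $R_k\|y\|_1$ on $[0,T]$.

(a) Some $y\ne0$ supported on $S$ satisfies $\mathcal C_k^\top y=0$. Then $y^\top Wy\le TR_k^2\|y\|_1^2$, and Lemma 1 applies.

(b) Let $P(s)$ consist of the first $2n$ terms of $\zeta(Ts)$. Since $T\ge1$,
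$$\sqrt{y^\top Wy}\ge\|P\|_{L^2[0,1]}-R_{2n}\|y\|_1.$$
The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficients of magnitude $\sqrt{2j+1}\binom jl\binom{j+l}l\le\sqrt{2j+1}\,8^j$. Expand $P$ in this basis and apply Cauchy–Schwarz. Each coefficient of $P$ then has norm at most $2^{8n}\|P\|_{L^2[0,1]}$. Finally, some $l<k$ satisfies $\|(A^lB)^\top y\|\ge2^{-n}\|\mathcal C_k^\top y\|$, and $T^l/l!\ge(T/n)^k$. ∎

**Theorem 2.** *Let $mk\le n$ and $E<1/(TR_k^2)$.*

*(a) For $\sigma$ as in Lemma 2(b), $\mathbb P[J_h(\sigma)\le E]\le\mathbb P[|S_q|\le mk]$.*

*(b) Let $\sigma$ be uniform and $\delta>0$. The probability that some input of energy at most $E$ brings at least $(1/2+\delta)n$ states of the switched system to the threshold is at most*
$$\Big(\frac{en}{mk}\Big)^{mk}e^{-2\delta^2n}.$$

*Proof.* Part (a) follows from Theorem 1(a) and Lemma 3(a).

For (b), apply the tail estimate of Lemma 3 to coordinate vectors. For every $x\in K(E)$ it gives $x'\in\operatorname{range}(\mathcal C_k)$ with $\|x-x'\|_\infty\le R_k\sqrt{TE}<1$. The sign vector of $x'$, with zeros counted as negative, agrees with $\sigma$ wherever $\sigma_ix_i\ge1$.

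These sign vectors shatter no set $S$ with $|S|>mk$. Indeed, such a set supports a vector $y\perp\operatorname{range}(\mathcal C_k)$ with a positive entry, so on $S$ no $x'$ is positive exactly where $y$ is. By Lemma 2(a) there are at most $\sum_{i\le mk}\binom ni\le(en/(mk))^{mk}$ such sign vectors. Hoeffding's inequality and a union bound finish the proof. ∎

For fixed $a$, $m$ and $T$, we have $\log(1/(TR_k^2))=2k\log k-O(k)$. With probability tending to one, a random minority faction of fixed density $q$ thus costs at least $n^{(2q-o(1))n/m}$. Taking $k$ to be a small multiple of $n$ in (b) shows that a majority by any fixed margin costs $n^{\Omega(n)}$.

## III. Estimating the Controllability Matrix via Graphs

Matching upper bounds require information about the graph. As in [7], it has an edge $w\to v$ of weight $A_{vw}$, and an edge $u_j\to v$ of weight $B_{vj}$, whenever these entries are nonzero. Below, "edge" excludes self-loops. We consider a sequence of systems with $n\to\infty$ and $m$ fixed. The numbers $a,M,T\ge1$ and the positive integer $D$ may depend on $n$.

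**Assumption 1.**

1. *Weights.* Each edge has either a fixed nonzero integer weight or a random weight with density at most $M$. Two opposite edges may share a random weight, up to sign. Otherwise the random edge weights are independent. Given the edge weights, the loops $A_{vv}$ are independent with densities at most $M$. Almost surely, $\|A\|_\infty,\|B\|_\infty\le a$.
2. *Graph.* The set $V$ has a partition $V_1,\dots,V_m$ with $|V_j|=(1+o(1))n/m$. Each node of $V_j$ is reached from $u_j$ by a path within $V_j\cup\{u_j\}$ of length at most $D\le n/(\log n)^6$. Edges from $V_j\cup\{u_j\}$ to other parts have random weights.
3. *Scales.* With $\Lambda=\log(n/T)$ and $\ell=\log(8aM)$, we have $\Lambda\to\infty$ and $\ell=o(\Lambda)$.

For one input, the second condition says only that every node is within distance $D$ of the input. If $T$ is also fixed, any such graph with in-degrees $n^{o(1)}$, edge weights $\pm1$ and loops uniform on $[-2,-1]$ is covered. So is signed consensus on this graph with random stubbornness, where $A_{vv}=-\sum_{w\ne v}|A_{vw}|-\theta_v$ and the $\theta_v$ are independent and uniform on $[0,1]$.

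For nonempty $X\subseteq V$, let $Q_X$ be the determinant formed from the rows $X$ of the vectors
$$A^lB_{:,j},\qquad 1\le j\le m,\quad 2D\le l<2D+|X\cap V_j|.$$

**Lemma 4.** *Let $r=|X|$ and $\kappa=r+2D$. Under Assumption 1, $Q_X$ is a nonzero polynomial with integer coefficients in the random edge weights and the loops. Its total degree is at most $r\kappa$, and its degree in each variable is at most $2\kappa$.*

*Proof.* Every entry is an integer polynomial of degree at most $\kappa$. This gives integrality and the total degree.

For the individual degrees, form an acyclic graph on the pairs $(v,s)$ with $0\le s<\kappa$. It has arcs $(w,s)\to(v,s-1)$ of weight $A_{vw}$. For each column $(j,l)$, add a source with an arc of weight $B_{vj}$ to each $(v,l)$. The paths from this source to $(v,0)$ have total weight $(A^lB)_{vj}$. Lindström's lemma [21] expresses the determinant of these path sums as a signed sum of the weights of vertex-disjoint path systems. Such a system uses each arc at most once, and each variable labels at most $2\kappa$ arcs.

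To show that $Q_X\neq0$, set the weights between parts to zero and the other random edge weights to one. The determinant factors over the parts. We may therefore assume one input $b$ and fixed nonzero edge weights.

Let $d(v)$ be the distance from the input to $v$. The entry $(A^lb)_v$ has degree at most $l+1-d(v)$ in the loops. Its terms of that degree come from shortest paths with loops inserted. Their sum is the coefficient of $z^l$ in $f_v(z)/(1-A_{vv}z)$, where
$$f_v(z)=z^{d(v)-1}\sum_P\operatorname{wt}(P)\prod_{w\text{ interior to }P}\frac1{1-A_{ww}z}$$
and $P$ runs over the shortest paths from the input to $v$. The determinant of these coefficients is a homogeneous part of $Q_X$, so it suffices to show that it is nonzero.

A shortest path $P$ is determined by its nodes. Thus the monomial $z^{2d(v)-2}\prod_{w\text{ interior to }P}A_{ww}$ has coefficient $\operatorname{wt}(P)\ne0$ in $f_v$. The lowest term of $f_v$ is therefore $\gamma_vz^{o_v}$, with $o_v<2D$ and $\gamma_v$ a nonzero polynomial.

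Choose $v\in X$ farthest from the input. The variable $A_{vv}$ occurs only in row $v$. In column $l$ it has degree $l-o_v$ and leading coefficient $\gamma_v$. The highest possible power of $A_{vv}$ in the determinant thus has coefficient $\pm\gamma_v$ times the determinant with row $v$ and the last column removed. This is the corresponding determinant for $X\setminus\{v\}$, and induction completes the proof. ∎

The next estimate adapts the classical bound on the Mahler measure by a leading coefficient.

**Lemma 5.** *Let each of $\xi_1,\dots,\xi_N$ have conditional density at most $M\ge1$ given its predecessors. Let $Q$ be a nonzero integer polynomial of total degree at most $d$, and of degree at most $d_1\ge1$ in each variable. Then for $s>0$,*
$$\mathbb P\big[|Q(\xi)|<(8M)^{-d}e^{-2d_1s}\big]\le e^{-s}.$$

*Proof.* By Markov's inequality, it suffices to prove that $\mathbb E|Q|^{-1/(2d_1)}\le(8M)^{d/(2d_1)}$. We induct on $N$. For $N=0$ we have $|Q|\ge1$.

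Otherwise write $Q=Q'\prod_{i=1}^{j}(\xi_N-z_i)$ with $j\le d_1$. The leading coefficient $Q'$ is a nonzero integer polynomial in the preceding variables, of total degree at most $d-j$. By induction it is almost surely nonzero. Conditionally on those variables, every $z\in\mathbb C$ satisfies
$$\mathbb E|\xi_N-z|^{-1/2}\le M\int_{-1/(2M)}^{1/(2M)}|x|^{-1/2}dx=\sqrt{8M}.$$
Hölder's inequality bounds the conditional expectation of $\prod_i|\xi_N-z_i|^{-1/(2d_1)}$ by $(8M)^{j/(2d_1)}$. Now apply the induction hypothesis to $Q'$. ∎

Let $G_k$ be obtained from $\mathcal C_k$ by dividing each block $A^lB$ by $(2a)^{l+1}$. Its rows $g_v$ have norm at most one, and $\|G_k^\top y\|\le\|\mathcal C_k^\top y\|$. Let $\operatorname{vol}(X)$ be the $|X|$-dimensional volume of the parallelepiped spanned by the rows in $X$. Define
$$\psi(r)=12\,\ell\,r(r+D)\log(en/r),$$
which is increasing on $(0,n]$.

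**Proposition 1.** *Under Assumption 1 there is an event $\mathcal E$, of probability tending to one, on which*
$$-\log\operatorname{vol}(X)\le\psi(|X|)\tag{3}$$
*for all $k$ and all nonempty $X$ with $\max_j|X\cap V_j|\le k-2D$.*

*Proof.* List the random edge weights before the loops. Apply Lemma 5 to every $Q_X$, with $r=|X|$ and $s=2r\log(en/r)$. There are at most $(en/r)^r$ sets of size $r$, so the total failure probability is at most $\sum_{r=1}^n(en/r)^{-r}\to0$.

Let $\mathcal E$ be the event that no failure occurs. The Cauchy–Binet formula gives $\operatorname{vol}(X)\ge(2a)^{-r\kappa}|Q_X|$. Since $\ell>2$, on $\mathcal E$ we obtain
$$-\log\operatorname{vol}(X)\le r\kappa\big(\log(16aM)+8\log(en/r)\big)\le\psi(r).\qquad∎$$

Inequality (3) still permits a singular value as small as $e^{-cn^2}$, which is too small for our purpose. The next lemma removes such singular values by deleting a few rows at random. It was suggested by the passage from bit errors to block errors on erasure channels [22].

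**Lemma 6.** *Suppose that (3) holds for every nonempty subset of $X_0\subseteq V$, with $D\le n/(\log n)^6$. Let $0<\varepsilon<1$ and $L\ge1$. Delete each element of $X_0$ independently with probability $\varepsilon$. For $n\ge n_0$, with probability at least $1-c\ell/(\varepsilon L)$, every $y$ supported on the survivors satisfies*
$$\|y\|_1\le e^{Ln}\|G_k^\top y\|.\tag{4}$$
*Here $c$ and $n_0$ are absolute constants.*

*Proof.* Fix $X\subseteq X_0$ and $v\in X$. Keep each element of $X\setminus\{v\}$ independently with probability $s$. Let $F_v(s)$ be the expected value of $-\log$ of the distance from $g_v$ to the span of the kept rows. This function is nonnegative and nondecreasing.

Give the elements of $X$ independent uniform labels in $[0,1]$, and apply Gram–Schmidt in the order of the labels. The product of the successive distances is $\operatorname{vol}(X)$. Taking logarithms and expectations yields, for $0<\delta<1$,
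$$-\log\operatorname{vol}(X)=\sum_{v\in X}\int_0^1F_v(s)\,ds\ge\delta\sum_{v\in X}F_v(1-\delta).\tag{5}$$

Now perform $N=\lfloor\log_2n\rfloor+1$ independent rounds of deletion on $X_0$, with probability $\varepsilon_j=\varepsilon/(2j^2)$ in round $j$. Since $\sum_j\varepsilon_j<\varepsilon$, it suffices to prove (4) for the survivors of these rounds.

Put $\lambda_j=Ln/(2j^2)$. Let $X'_j$ consist of the elements of $X_{j-1}$ that survive round $j$, and define
$$X_j=\big\{v\in X'_j:\operatorname{dist}\big(g_v,\operatorname{span}\{g_w:w\in X'_j\setminus\{v\}\}\big)<e^{-\lambda_j}\big\}.$$
Condition on the earlier rounds, and suppose that $|X_{j-1}|\le n2^{1-j}$. By (3), (5) and Markov's inequality,
$$\mathbb E|X_j|\le\frac{\psi(n2^{1-j})}{\varepsilon_j\lambda_j}.$$
A second application of Markov's inequality gives
$$\mathbb P\big[|X_j|>n2^{-j}\big]\le\frac{96\,\ell}{\varepsilon L}\Big(2^{1-j}+\frac Dn\Big)j^5 .$$
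These bounds sum over $j\le N$ to at most $c\ell/(\varepsilon L)$, because $DN^6/n$ is bounded. Outside an event of that probability, $X_N$ is empty.

Assume that $X_N$ is empty, and let $y$ be supported on the survivors of all rounds. Put $z_j=\sum_{v\in X_j}y_vg_v$. The vector $z_{j-1}$ involves only rows in $X'_j$. Hence, by the definition of $X_j$,
$$|y_v|\le e^{\lambda_j}\|z_{j-1}\|\qquad\text{for }v\in X_{j-1}\setminus X_j.$$
It follows that $\|z_j\|\le2ne^{\lambda_j}\|z_{j-1}\|$. Every element of $X_0$ lies in some $X_{j-1}\setminus X_j$, so
$$\|y\|_1\le n(2n)^Ne^{\sum_j\lambda_j}\|z_0\|.$$
Since $\sum_j\lambda_j<0.83Ln$ and $\|z_0\|=\|G_k^\top y\|$, this gives (4) for large $n$. ∎

For the rest of the paper, fix $L=\sqrt{\ell\Lambda}$, so that $\ell=o(L)$ and $L=o(\Lambda)$. Call a set *$k$-good* if (4) holds for all $y$ supported on it. Subsets of $k$-good sets are $k$-good.

**Proposition 2.** *Fix $0<p<p'\le1$ and let $k=\lfloor p'n/m\rfloor$. Under Assumption 1, $\mathbb P[S_p\text{ is }k\text{-good}]\to1$ uniformly over weights in $\mathcal E$.*

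*Proof.* Choose $p_1\in(p,p')$. Since $D=o(n)$, the set $X_0=S_{p_1}$ has at most $k-2D$ elements in each part with probability tending to one. Proposition 1 then covers all of its nonempty subsets. Deletion with $\varepsilon=1-p/p_1$ turns $S_{p_1}$ into $S_p$. Apply Lemma 6, noting that $\ell/L\to0$. ∎

## IV. Herding Energy of Sparse Networks

Assumption 1 holds throughout this section, and $\sigma$ and $S_p$ are independent of the weights. Put
$$\omega=\frac nm\log\frac nT .$$

**Lemma 7.** *Fix $0<p\le1$ and let $k=\lfloor pn/m\rfloor$. The following hold uniformly in the weights, $S$ and $y$.*

*(a) If $|S|>pn$, then $J_c(S)\ge e^{(2p-o(1))\omega}$.*

*(b) If $\|y\|_1\le e^{3Ln}\|\mathcal C_k^\top y\|$, then $\|y\|_1^2\le e^{(2p+o(1))\omega}\,y^\top Wy$.*

*Proof.* For large $n$ we have $aT\le n$. Hence $\log R_k=-k\Lambda+O(n\ell)$ and $\log R_{2n}=-2n\Lambda+O(n\ell)$. Part (a) follows from Lemma 3(a). For (b), the first term in Lemma 3(b) is at least $e^{-k\Lambda-o(n\Lambda)}\|y\|_1$. The second term is negligible in comparison, because $k\le n$. ∎

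### A. Typical Sign Patterns

**Theorem 3.** *Under Assumption 1, for uniform $\sigma$,*
$$\frac{\log J_h(\sigma)}{\omega}\to1\quad\text{in probability.}$$

*Proof.* We first show that, for fixed $0<p<1$,
$$\log J_c(S_p)/\omega\to2p\quad\text{in probability.}\tag{6}$$
For $p'<p$ we have $|S_p|>p'n$ with probability tending to one, so Lemma 7(a) gives the lower bound. For $p'>p$, Proposition 2 and Lemmas 7(b) and 1 give $J_c(S_p)\le e^{(2p'+o(1))\omega}$ with probability tending to one.

Now fix $0<\delta<1$ and apply Theorem 1 conditionally on the weights. Part (a) with $q=1/2$, together with (6), shows that $\mathbb P[J_h(\sigma)>e^{(1-\delta)\omega}]\to1$. In part (b), take $p=1/2+\delta/4$ and $E=e^{(1+\delta)\omega}$. The right side tends to zero by (6), and the factor multiplying $E$ is constant. Hence $\mathbb P[J_h(\sigma)>e^{(1+2\delta)\omega}]\to0$. ∎

**Corollary 2.** *Start from a network with positive edges that satisfies Assumption 1, and keep its loops and magnitudes. Its herding energy is $e^{(1+o(1))\omega}$ with probability tending to one under either of the following:*

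*(a) a uniformly random structurally balanced signing;*

*(b) independent uniform edge signs, where opposite edges may be required to share their sign.*

*Proof.* Part (a) is Theorem 3. In (b), an independent uniform switching does not change the distribution of the signs. Conditionally on the signs before switching, Assumption 1 holds with the same parameters. Theorem 3 applies to every sequence of such signings, and hence uniformly over them. ∎

For comparison, suppose that all edge weights are at least one. Then $A+aI$ and $B$ are nonnegative. At a node at distance $d\le D$ from input $j$, the entry of $e^{A\tau}B_{:,j}$ is at least $e^{-a\tau}\tau^{d-1}/(d-1)!$. Holding every input at $e^aD!$ during the last unit of time therefore herds the network, with energy $me^{2a}(D!)^2$. When $a$ and $T$ are bounded and $D=O(\log n)$, this is $n^{O(\log\log n)}$. Changing only the signs typically raises the cost to $n^{(1+o(1))n/m}$.

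### B. Counting the Cheaper Sign Patterns

The next theorem describes the range between these two costs.

**Theorem 4.** *Under Assumption 1, for fixed $0<p\le1/2$,*
$$\frac1n\log_2\big|\{\sigma:J_h(\sigma)\le e^{2p\omega}\}\big|\to h(p)\quad\text{in probability.}$$

*Proof.* Let $\mathcal F$ be the family being counted.

(Upper bound) The case $p=1/2$ is trivial, so fix $p<p'\le1/2$. As in Theorem 1(a), any set shattered by $\mathcal F$ has $J_c(S)\le e^{2p\omega}$. For large $n$, Lemma 7(a) then gives $|S|\le p'n$. By Lemma 2(a), $|\mathcal F|\le2^{h(p')n}$. Let $p'\downarrow p$.

(Lower bound) Fix weights in $\mathcal E$ and numbers $0<p_0<p_1<p_2<p$. Put $k=\lfloor p_2n/m\rfloor$. Call $S$ *extendable* if $S\cup\{v\}$ is $k$-good for every $v\in V$.

Generate $S_{p_1}$ from $S_{p_0}$ by adding each missing node independently with probability $(p_1-p_0)/(1-p_0)$. If $S_{p_0}$ is not extendable, then $S_{p_1}$ fails to be $k$-good with conditional probability at least $p_1-p_0$. By Proposition 2, $S_{p_0}$ is therefore extendable with probability tending to one. Its size is concentrated at $(p_0+o(1))n$, and each set of that size has probability $2^{-(h(p_0)+o(1))n}$. So there are at least $2^{(h(p_0)-o(1))n}$ extendable sets.

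We claim that, for large $n$, $\mathcal F$ strongly shatters every extendable $S$. Put $\beta=e^{Ln}$. Comparing support functions as in Lemma 1 shows that any values in $[-1,1]$ on a $k$-good set are attained by some $G_kc$ with $\|c\|\le\beta$. For each $v\notin S$, choose such a vector $c^v$ for which $G_kc^v$ is zero on $S$ and one at $v$.

Let $c^*=\sum_{v\notin S}\theta_vc^v$, where the $\theta_v$ are independent and uniform on $[-3n,3n]$. For each $v\notin S$, the event $|(G_kc^*)_v|<2$ has probability at most $2/(3n)$. Hence some choice of the $\theta_v$ gives
$$(G_kc^*)_S=0,\qquad|(G_kc^*)_v|\ge2\ \text{ for all }v\notin S,\qquad\|c^*\|\le3n^2\beta .$$

Given any signs on $S$, choose $c$ with $\|c\|\le\beta$ such that $G_kc$ equals those signs on $S$. Set $x=G_k(c+\beta c^*)$ and $\sigma=\operatorname{sgn}(x)$. Since $\|G_kc\|_\infty\le\beta$, every entry of $x$ has magnitude at least one. Moreover, $\sigma$ takes the prescribed values on $S$ and agrees with $\operatorname{sgn}(G_kc^*)$ outside $S$. For $y\in O_\sigma$ and large $n$,
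$$\|y\|_1\le y^\top x\le4n^2\beta^2\|G_k^\top y\|\le e^{3Ln}\|\mathcal C_k^\top y\|.$$
Lemmas 7(b) and 1 give $J_h(\sigma)\le e^{(2p_2+o(1))\omega}$, so $\sigma\in\mathcal F$. This proves the claim.

Lemma 2(a) now yields $|\mathcal F|\ge2^{(h(p_0)-o(1))n}$. Let $p_0\uparrow p$. ∎

### C. Comparison with Complete Control

The energy $J_c(V)$ of complete control is unchanged by switching.

**Theorem 5.** *Under Assumption 1, $\log J_c(V)\ge(2-o(1))\omega$. If in addition $m=1$ and $A$ is symmetric, then $\log J_c(V)/\omega\to2$ in probability. In that case, for uniform $\sigma$,*
$$\frac{\log J_h(\sigma)}{\log J_c(V)}\to\frac12\quad\text{in probability.}$$

*Proof.* The lower bound is Lemma 7(a) with $p\uparrow1$. For the upper bound we use spectral averaging, as in Wegner's estimate [23].

Write $B=b$ and $\nu(s)=\operatorname{adj}(sI-A)b$. By Cramer's rule, $\nu_v(s)$ does not involve $A_{vv}$. It is an integer polynomial in the random edge weights and the shifted loops $A_{ww}-s$, with total degree at most $n$ and individual degrees at most two. It is nonzero, because $\nu_v(s)/\det(sI-A)=\sum_l(A^lb)_vs^{-l-1}$ and $Q_{\{v\}}\ne0$.

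Put $\eta=(8M)^{-n}e^{-4n}$ and
$$Z_v=\{s\in[-a,a]:|\nu_v(s)|<\eta\}.$$
By Lemma 5, the Lebesgue measure $|Z_v|$ has expectation at most $2ae^{-n}$.

Since $Q_V\neq0$ almost surely, the system is controllable. Its eigenvalues $\mu_1<\dots<\mu_n$ are therefore simple, and they lie in $[-a,a]$. Let $\phi_i$ be corresponding unit eigenvectors.

Fix all weights except $A_{vv}$. Then $\mu_i$ is a nondecreasing Lipschitz function of $A_{vv}$, with derivative $(\phi_i)_v^2$ wherever it is simple. The values of $A_{vv}$ at which this derivative is at least $1/n$ and $\mu_i\in Z_v$ thus have measure at most $n|Z_v|$. The probability that this happens for some pair $(i,v)$ is at most $2aMn^3e^{-n}\to0$. Every $\phi_i$ has an entry whose square is at least $1/n$. Hence, with probability tending to one, $\|\nu(\mu_i)\|\ge\eta$ for all $i$.

Now $\nu(\mu_i)=\prod_{j\ne i}(A-\mu_jI)b$. This vector is a multiple of $\phi_i$, and it equals $\mathcal C_nc$ for some $c$ with $\|c\|\le(2a)^n$. So $\eta|y^\top\phi_i|\le(2a)^n\|\mathcal C_n^\top y\|$ for all $y$ and $i$. Consequently,
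$$\|y\|_1\le n\max_i|y^\top\phi_i|\le e^{O(n\ell)}\|\mathcal C_n^\top y\|.$$
Lemma 7(b) with $p=1$ and Lemma 1 give the upper bound. The last claim follows from Theorem 3. ∎

## V. Conclusion

For every linear system, herding under a random split into factions was shown to be comparable to controlling about half of the nodes. Under Assumption 1, this comparison gives the exact exponent of the typical herding energy, and a related argument counts the splits at each smaller exponent. Neither quantity depends on the graph. For typical signings, structural balance gives no saving at this order, although an entirely positive network is far cheaper to herd.

Some restriction on the distance from the inputs is necessary. On a directed path, the row of $\mathcal C_{n-1}$ belonging to the last node vanishes, so the tail estimate of Lemma 3 shows that every signing costs at least $e^{(2-o(1))\omega}$. The exponent for general deep graphs is not determined here, nor is it for fixed self-loops or for horizons of order $n$ and longer. Theorem 1 applies in all of these cases and reduces the question to one about random target sets.
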